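# The Limits of Auto-Pruning in β-Variational Autoencoders based on Exponential Dispersion Families

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Gaussian β-VAE with an affine decoder and diagonal encoder covariance uses at most $d$ latent units for $d$-dimensional data. The approximation of Sicks, Korn and Schwaar predicts the same for other exponential dispersion families (EDF). We show that this fails for the exact objective, and we determine by how much. For every $\beta>0$ we construct Poisson data on which every global optimum keeps at least $d^2/9$ units. On a second data set, every global optimum has $d+\Omega(d/\log(1/\varepsilon))$ units of activity above $1-\varepsilon$. Upper bounds for general EDF show that both orders are sharp, the first for data with $O(d)$ distinct points and, under a weighted count of units, for all data. The examples extend to the Binomial model and, for small $\beta$, to the Bernoulli loss on grey-scale data.

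## 1 Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) with too many latent units tends to switch some of them off. This auto-pruning suggests that one may choose a generous latent dimension and let the objective reduce it. For affine decoders with Gaussian noise this is a theorem: at most $d$ units survive, where $d$ is the data dimension (Dai et al., 2018).

Sicks, Korn and Schwaar (2021) extend the analysis to β-VAE (Higgins et al., 2017) with EDF observation models. They replace the objective by a quadratic approximation, which keeps one unit for each covariance eigenvalue above a cut-off. Sharper approximations might change the matrix or the cut-off, but every count of eigenvalues of a $d\times d$ matrix is at most $d$. This leads to our question:

> *How many units can survive at a global optimum of the exact objective, if the decoder is affine and the observation model is not Gaussian?*

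The answer is of order $d^2$. More precisely, we

- construct count data for which every global optimum keeps at least $d^2/9$ units,
- construct count data for which more than $d$ units are almost fully active, so that the effect is also visible in the usual activity statistic, and
- prove upper bounds of matching order for general EDF.

Section 2 reviews earlier work. Section 3 fixes the setting and states the upper bounds, Section 4 presents the constructions, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 Motivation and Related Work

Burda et al. (2016) measure the activity $A_k$ of unit $k$ by the variance of its encoder mean over the data. They call the unit active if $A_k>0.01$. For an EDF with log-normalizer $F$ and dispersion $\varphi$, Sicks et al. (2021) predict

$$A_k\approx\max\Big\{0,\;1-\frac{\beta\varphi}{F''(0)\lambda_k}\Big\},\tag{1}$$

where $\lambda_1,\dots,\lambda_d$ are the eigenvalues of the sample covariance of $x/F''(0)$. They offer (1) as an indicator and test it on nets with diagonal encoder covariance. Our results show how far such an indicator can be from the exact optimum.

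For Gaussian observation models, the closest result is Theorem 2 of Dai et al. (2018). It says that an optimal decoder matrix has no more non-zero columns than its rank. Lucas et al. (2019) and Wang and Ziyin (2022) describe the optima and the collapse thresholds. Stühmer et al. (2020, Appendix B.4) illustrate how mean-field inference prunes an overcomplete factor model. We find that for count data the same mean-field restriction can force overcompleteness.

More recent work treats the exact objective locally. Doutsas and Figliuzzi (2026) find the value of $\beta$ at which complete collapse becomes locally stable, for affine decoders and general likelihoods. Li (2026) studies the stability of partially collapsed Gaussian VAE. We are not aware of an earlier example of an affine EDF decoder whose global optima need more than $d$ units.

The model is of practical interest. For Poisson data and $\beta=1$, our objective is the variational criterion of Poisson PCA (Chiquet et al., 2018). Related linear decoders are used for single-cell counts (Svensson et al., 2020).

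Several ingredients of our proofs are known. Dai et al. (2018) exploit that logarithmic terms in a VAE objective count non-zero entries. Dimension arguments for sparse factorizations are standard in algebraic complexity (see Kumar and Volk, 2019). Covering a graph by cliques yields quadratic lower bounds for non-negative factorizations (Drew et al., 1994). Our factors have no sign constraint, so cancellations have to be excluded by another argument.

## 3 Analysing the exact β-VAE objective

A data set is a finite sample in $\mathbb R^d$, possibly with repetitions. We write $N_*$ for its number of distinct points and $\mathbb E_x$ for the sample mean. The prior on $\mathbb R^\kappa$ is $\mathcal N(0,I)$, and the decoder is

$$\log P(x\mid z)=\sum_{j=1}^d\Big[\frac{x_j\vartheta_j-F(\vartheta_j)}{\varphi}+K(x_j,\varphi)\Big],\qquad \vartheta=Wz+b.$$

Here $\varphi>0$ is fixed, $F$ is smooth on $\mathbb R$ with $F''>0$, and $F,F',F''$ grow at most exponentially. This includes the Gaussian, Binomial and Poisson models. The columns of $W$ are $w_1,\dots,w_\kappa$, and $M=WW^T$.

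The encoder is $q(\cdot\mid x)=\mathcal N(\mu(x),\operatorname{diag}s(x))$, where $\mu$ and $s>0$ are arbitrary functions of $x$. Put $c(t)=t-1-\log t\ge0$. For $\beta>0$ we minimize the negative objective

$$J=\mathbb E_x\,\ell_x,\qquad \ell_x=-\mathbb E_q\log P(x\mid Z)+\frac\beta2\Big(\|\mu(x)\|^2+\sum_k c(s_k(x))\Big).\tag{2}$$

Under $q$, the variable $\vartheta_j$ is Gaussian with mean and variance

$$\theta_j=(W\mu+b)_j,\qquad v_j=\sum_kW_{jk}^2s_k.$$

The reconstruction term depends only on $(\theta,v)$. Its derivative in $v_j$ is $\mathbb E_qF''(\vartheta_j)/(2\varphi)>0$.

**Definition 1.** Unit $k$ is *pruned* if $w_k=0$. Its *activity* is $A_k=\operatorname{Var}_x\mu_k(x)$, and its *variance cost* is $c_k=\mathbb E_x\,c(s_k(x))$. The *effective width* is
$$\kappa_{\rm eff}=\frac{\sum_kc_k}{\max_kc_k},$$
or $0$ if all $c_k$ vanish.

At a local minimizer we have $A_k\in[0,1)$, and the conditions $w_k=0$, $A_k=0$ and $c_k=0$ are equivalent (Lemma 1). Thus $\kappa_{\rm eff}$ is at most the number of unpruned units. It discounts units that are much weaker than the strongest one.

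### 3.1 Auto-pruning for a Gaussian observation model

We first recall the argument of Dai et al. (2018). In the Gaussian case, minimizing (2) over the encoder leaves a function of $(M,b)$ plus

$$\frac\beta2\sum_k\log\Big(1+\frac{\|w_k\|^2}{\beta\varphi}\Big).$$

For fixed $M$, Hadamard's inequality shows that this sum is smallest exactly when the columns are orthogonal. Hence at most $d$ columns are non-zero.

For other observation models, $\|w_k\|^2/\varphi$ is replaced by $\sum_jh_j(x)W_{jk}^2$, with curvatures $h_j(x)$ that depend on the observation. If different observations stress different coordinates, many sparse columns can cost less than $d$ dense ones.

The diagonal covariance is essential for this effect. With full covariances, $\kappa=d$ always suffices, because projecting $Z$ onto the row space of $W$ preserves the law of $\vartheta$ and does not increase the KL-Divergence.

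### 3.2 Upper bounds for EDF observation models

The next result describes the pruning that remains in general.

**Proposition 1.** *Consider any observation model as above, any data set, any $\beta>0$ and any $\kappa$.*

*(a) A local minimizer of $J$ has at most $2dN_*$ unpruned units. For $a>0$, at most $3d/a^2$ of its units have $A_k\ge a$.*

*(b) At a global minimizer, every non-empty set $U$ of units satisfies*
$$\sum_{k\in U}c_k\le\frac{d(d+1)}2\max_{k\in U}c_k.$$
*In particular, $\kappa_{\rm eff}\le d(d+1)/2$.*

*(c) At a global minimizer and for $0<\varepsilon<e^{-2}$, the number of units with $A_k\ge1-\varepsilon$ is at most*
$$d+\frac{d}{\log(1/\varepsilon)-2}.$$

Appendix A.2 contains the proof.

## 4 Overcomplete optima for count data

We now take the Poisson model, $F=\exp$ and $\varphi=1$. Global minimizers exist for all data sets below (Lemma 3).

### 4.1 Quadratically many unpruned units

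**Proposition 2.** *Let $\beta>0$, $n\ge4$ and $d=3n$. There is a Poisson data set with $N_*=2d+1$ such that, for every $\kappa\ge n^2$, every global minimizer of $J$ satisfies*
$$\kappa_{\rm eff}>n^2-1.$$
*In particular, it has at least $n^2=d^2/9$ unpruned units.*

It follows that no latent dimension below $d^2/9$ attains the optimal value of the objective.

The data consist of three kinds of points. Most observations are zero. A few have a single non-zero coordinate, and they put a price on every non-zero entry of $W$. Still rarer observations with large counts fix $M$ near a prescribed matrix. We build this matrix from a Latin square, so that each of its sparsest factorizations has at least $n^2$ columns. See Appendix A.3.

### 4.2 Latent dimension activities

Most units in Proposition 2 have small activity, as Proposition 1(a) requires. Overcompleteness also occurs with activities close to one.

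**Proposition 3.** *Put $C=10^6$. Let $\beta>0$ and $d=Gm$ with positive integers $G,m$, where $m\ge C\log d$ and $d$ is sufficiently large in terms of $\beta$. There is a Poisson data set with $N_*=2d$ such that, for every $\kappa\ge d+G$, every global minimizer of $J$ has more than $d+G/2$ units with*
$$A_k>1-e^{-m/C}.$$

Here the coordinates form $G$ blocks of size $m$. A good solution has one unit for each coordinate and one for each block. Appendix A.4 shows that removing half of the $G$ redundant units costs more than it saves.

Table 1 compares the results. Its last lower bound is Proposition 3 with $\varepsilon=e^{-m/C}\le1/d$.

| Quantity at a global optimum | Gaussian model, or prediction (1) | Any EDF as in Section 3 | Poisson examples |
|---|---|---|---|
| Unpruned units, $N_*\le2d+1$ | $\le d$ | $\le4d^2+2d$ | $\ge d^2/9$ |
| Effective width, any $N_*$ | $\le d$ | $\le d(d+1)/2$ | $>d^2/9-1$ |
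| Units with $A_k\ge1-\varepsilon$ | $\le d$ | $\le d+\frac d{\log(1/\varepsilon)-2}$ | $>d+\frac d{2C\log(1/\varepsilon)}$ |

*Table 1: Worst-case numbers of surviving units.*

### 4.3 Binomial and Bernoulli observation models

**Corollary 1.** *The conclusions of Propositions 2 and 3 hold on the same data for the Binomial model with any sufficiently large number $\nu$ of trials. They also hold for the Bernoulli cross-entropy loss with data $x/\nu\in[0,1]^d$ and KL weight $\beta/\nu$.*

The proof is in Appendix A.5.

## 5 Conclusion

For count data, an optimal affine β-VAE need not reduce dimension. Its effective width is $\Theta(d^2)$ in the worst case, and more than $d$ units can be almost fully active. Therefore no refinement of (1) that counts eigenvalues of a $d\times d$ matrix is exact in general, or even an upper bound on the number of active units.

Our data sets are worst-case constructions with very large counts, and we make no claim about typical data. We have not optimized the constant $C$, and the leading constant of the effective width is only located in $[1/9,1/2]$. It remains open whether binary data at $\beta=1$ can force overcompleteness.

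## Appendix A: Proofs

### A.1 Auxiliary results

The first lemma collects standard stationarity conditions (compare Damm et al., 2023).

**Lemma 1.** *At a local minimizer of $J$, each $\mu(x)$ lies in the row space of $W$, and*
$$A_k=\mathbb E_x\mu_k^2=1-\mathbb E_xs_k.$$
*If $w_k=0$, then $s_k\equiv1$ and $\mu_k\equiv0$. Otherwise $s_k(x)<1$ for all $x$.*

*Proof.* Differentiating in $s_k(x)$ gives $1/s_k=1+\sum_jW_{jk}^2\,\mathbb E_qF''(\vartheta_j)/(\beta\varphi)$. The following substitutions preserve $(\theta,v)$:

- $\mu(x)\mapsto\mu(x)+ty$ with $Wy=0$,
- $(\mu_k,b)\mapsto(\mu_k+t,\;b-tw_k)$,
- $(\mu_k,s_k,w_k)\mapsto(t\mu_k,\;t^2s_k,\;w_k/t)$.

Stationarity of the KL term along them gives $\mu(x)\perp\ker W$, $\mathbb E_x\mu_k=0$ and $\mathbb E_x(\mu_k^2+s_k)=1$. ∎

Lemmas 2–4 concern the Poisson model. Its reconstruction term is $\sum_j(e^{\theta_j+v_j/2}-x_j\theta_j+\log x_j!)$, and each summand is non-negative.

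**Lemma 2.** *Let $h\in[0,\infty)^d$ and $u_k=\beta^{-1}\sum_jh_jW_{jk}^2$. With $0\log0=0$,*

$$\begin{aligned}\ell_x\ge{}&\sum_j(h_j-h_j\log h_j+\log x_j!)-(x-h)^Tb-\frac{(x-h)^TM(x-h)}{2\beta}\\&+\frac\beta2\sum_k\Big[\log(1+u_k)+c\big((1+u_k)s_k\big)\Big].\end{aligned}$$

*Proof.* Apply $e^t\ge h_jt+h_j-h_j\log h_j$ at $t=\theta_j+v_j/2$. Then minimize $(h-x)^TW\mu+\frac\beta2\|\mu\|^2$ over $\mu$, and use the identity $us+c(s)=\log(1+u)+c((1+u)s)$. ∎

Let $\pi$ be a finitely supported distribution on count vectors under which every coordinate has positive mean. Write $J_\pi=\mathbb E_\pi\ell_x$.

**Lemma 3.** *The sublevel sets of $J_\pi$ are compact.*

*Proof.* On a sublevel set, the KL term bounds $\mu(x)$ and $\log s(x)$ for every $x$ in the support. For each $j$, choose $x$ with $x_j\ge1$. As $e^\vartheta-x_j\vartheta\ge|\vartheta|-O(1)$, both $\theta_j$ and $v_j$ are bounded at this $x$. This bounds row $j$ of $W$, and then $b_j$. ∎

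The next lemma shows that $d$ rare observations can imitate a penalty on $M^{-1}$. For an invertible $d\times d$ matrix $\Gamma$ with non-negative entries, put

$$J^\Gamma=J_\pi+\frac\beta2\operatorname{tr}(\Gamma^TM^{-1}\Gamma),$$

with value $+\infty$ for singular $M$. For $J^\Gamma$, all means over $x$ are taken under $\pi$.

**Lemma 4.** *Let $N_*=|\operatorname{supp}\pi|+d$ and $d\le\kappa_0\le2dN_*$. For fixed $a>0$ and $\varepsilon\in(0,1)$, consider one of the properties*

- *$\kappa_{\rm eff}>a$,*
- *more than $a$ units satisfy $\mathbb E_xs_k<\varepsilon$.*

*Suppose that every global minimizer of $J^\Gamma$ has the property whenever $\kappa_0\le\kappa\le2dN_*$. Then there is a data set with $N_*$ distinct points on which every global minimizer of $J$ has the property, for all $\kappa\ge\kappa_0$.*

*Proof.* For a large integer $t$ and each column $\gamma$ of $\Gamma$, define a point $y$ by $y_j=\lceil\exp(t\gamma_j+\sqrt t)\rceil$, and give it relative frequency $t^{-2}$. Distribute the remaining mass over $\operatorname{supp}\pi$, with rational frequencies tending to $\pi$. Call the resulting loss $J_t$, and fix $\kappa\ge d$.

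Take any parameter point of $J^\Gamma$ with $M\succ0$. Extend its encoder by
$$\mu(y)=W^TM^{-1}(\log y-b),\qquad s_k(y)=1/\max_jy_j.$$
Then $y_jv_j=O(1)$, so the reconstruction term at $y$ is $O(t)$ by Stirling's formula. Also $c(s_k(y))=O(t)$ and $\|\mu(y)\|^2=t^2\gamma^TM^{-1}\gamma+o(t^2)$. Hence
$$\limsup_t\min J_t\le\inf J^\Gamma<\infty.\tag{3}$$

Now take any sequence of global minimizers of $J_t$ with $t\to\infty$. By Lemma 3, along a subsequence the decoder and the encoder on $\operatorname{supp}\pi$ converge. At each added point, $\ell_y=O(t^2)$. Its $j$th reconstruction term is at least $y_j\,c(e^{\theta_j}/y_j)$, and $y_j\ge e^{\sqrt t}$. Therefore $\theta_j-\log y_j\to0$.

Thus $\mu(y)/t$ is bounded and $W\mu(y)/t\to\gamma$. Since $\Gamma$ is invertible, so is the limit of $M$, and $\liminf\|\mu(y)/t\|^2\ge\gamma^TM^{-1}\gamma$ for this limit. Consequently,
$$\min J_t\ge J^\Gamma(\text{limit})+\frac{\beta}{2t^2}\sum_{y,k}c(s_k(y))-o(1).$$
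By (3), the limit minimizes $J^\Gamma$ and the middle term tends to zero. Since also $s_k(y)\le1$, the numbers $c_k$ and $\mathbb E_xs_k$ converge to their values at the limit.

Both properties are open conditions on these numbers. So one large $t$ works for all of the finitely many $\kappa\in[\kappa_0,2dN_*]$. For larger $\kappa$, Proposition 1(a) lets us delete pruned units from a global minimizer until $2dN_*$ units remain. The result is a global minimizer of that width, and the deletion affects neither property. ∎

**Lemma 5.** *Let $n\ge4$ and $d=3n$. There is a non-negative $d\times n^2$ matrix $W_0$, with $n$ non-zero entries in each row, such that $M_0=W_0W_0^T$ has the following properties.*

*(i) It is positive definite, its diagonal entries equal $4$, and its other entries are at most $4/3$.*

*(ii) If a real matrix $V$ satisfies $VV^T=M_0$ and has at most $3n^2$ non-zero entries, then it has exactly $3n^2$, with at most three in each column.*

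*Proof.* Index the rows by $\{1,2,3\}\times\mathbb Z_n$, and call the first index the group of the row. Let column $(i,l)\in\mathbb Z_n^2$ of a matrix $B$ be supported on the rows $(1,i)$, $(2,l)$ and $(3,i+l)$. Choose these $3n^2$ entries in $[1,1.1]$ and algebraically independent over $\mathbb Q$. Two rows from different groups share exactly one column. Distinct rows from the same group share none.

Let $W_0=DB$, where the positive diagonal matrix $D$ scales each row to norm $2$. The off-diagonal entries of $M_0$ are at most $4.84/n<4/3$. Each row meets $n$ columns and each column meets three rows, so Hall's theorem matches the rows to distinct columns. The corresponding minor is a non-zero integer polynomial in the entries of $B$, and hence does not vanish. This proves (i).

For (ii), replace $V$ by $D^{-1}V$, so that $VV^T=BB^T$. If a column of $B$ has entries $\alpha_1,\alpha_2,\alpha_3$, then their pairwise products are entries of $BB^T$, and
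$$\alpha_1^2=\frac{(\alpha_1\alpha_2)(\alpha_1\alpha_3)}{\alpha_2\alpha_3}.$$
So the entries of $BB^T$ generate a field of transcendence degree $3n^2$. This field is contained in the field generated by the entries of $V$. Therefore $V$ has exactly $3n^2$ non-zero entries, and they are algebraically independent.

Two distinct rows of $V$ from the same group are orthogonal. If their supports met, this would be a non-trivial polynomial relation between the non-zero entries. Hence each column of $V$ meets each group at most once. ∎

### A.2 Proof of Proposition 1

Let $H$ be the orthogonal projection onto the row space of $W$.

**(a)** Let $Q_x$ be the orthogonal projection onto the span of the $d$ vectors $(W_{jk}^2s_k(x))_{k\le\kappa}$. Both projections have rank at most $d$. For $\delta\in\mathbb R^\kappa$, put $y=(I-H)(\delta\circ\mu)$ and $\zeta=(I-Q_x)(\delta\circ s)$, where $\circ$ is the entrywise product. The path

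$$w_k(t)=\sqrt{1+t\delta_k}\,w_k,\qquad\mu_k(t)=\frac{\mu_k+ty_k}{\sqrt{1+t\delta_k}},\qquad s_k(t)=s_k\frac{1+t\zeta_k}{1+t\delta_k}$$

preserves $(\theta,v)$ at every $x$. The coefficient of $t^2$ in $\mu_k(t)^2+c(s_k(t))$ is
$$(y_k-\delta_k\mu_k)^2+\tfrac12(\zeta_k-\delta_ks_k)^2-\tfrac12(1-s_k)^2\delta_k^2.$$
At a local minimizer we therefore have

$$\mathbb E_x\sum_k(1-s_k)^2\delta_k^2\le2\,\mathbb E_x\|H(\delta\circ\mu)\|^2+\mathbb E_x\|Q_x(\delta\circ s)\|^2.\tag{4}$$

The right side vanishes on a subspace of codimension at most $2dN_*$. By Lemma 1, the left side is positive for every non-zero $\delta$ supported on unpruned units. This proves the first claim.

For $\delta=e_k$, Lemma 1, Jensen's inequality and (4) give $A_k^2\le2H_{kk}+\mathbb E_x(Q_x)_{kk}$. Hence $\sum_kA_k^2\le3d$, which proves the second claim.

**(b)** We may assume $|U|>d$. Write the submatrix with columns in $U$ as $W_U=TO$, where $T$ is upper triangular of size $d\times d$ and $O$ has orthonormal rows. Define
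$$\bar s_j(x)=\frac{\sum_{k\in U}W_{jk}^2s_k(x)}{\sum_{k\in U}W_{jk}^2},$$
with $\bar s_j=1$ if the denominator vanishes. By convexity, $\mathbb E_xc(\bar s_j)\le\max_{k\in U}c_k$.

Replace the units in $U$ by $|U|-d$ units with $(w,\mu,s)=(0,0,1)$ and by $d$ units with matrix $T$, means $O\mu_U$ and variances $s'_l=\min_{j\le l}\bar s_j$. This preserves $\theta$ and does not increase $\|\mu\|$. It does not increase $v$ either, because
$$\sum_{l\ge j}T_{jl}^2s'_l\le\bar s_j\sum_lT_{jl}^2=\sum_{k\in U}W_{jk}^2s_k.$$
Global optimality now implies
$$\sum_{k\in U}c_k\le\sum_{l=1}^d\mathbb E_xc(s'_l)\le\sum_{l=1}^d\sum_{j\le l}\mathbb E_xc(\bar s_j)\le\frac{d(d+1)}2\max_{k\in U}c_k.$$

**(c)** Put $\lambda=\log(1/\varepsilon)$ and let $A_k\ge1-\varepsilon$. Then $c_k\ge c(1-A_k)\ge\lambda-1$.

Suppose that $H_{kk}<1$, and put $y=(I-H)e_k$. Replacing $\mu$ by $\mu-\mu_ky/(1-H_{kk})$ preserves $\theta$ and makes the $k$th mean zero. As $\mu\perp y$, it increases $\mathbb E_x\|\mu\|^2$ by $A_k/(1-H_{kk})$. We can then set $w_k=0$ and $s_k=1$, which saves $c_k$ and does not increase $v$. Optimality gives $c_k\le A_k/(1-H_{kk})$, so
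$$H_{kk}\ge\frac{\lambda-2}{\lambda-1}.$$
This bound also holds if $H_{kk}=1$. The claim follows from $\operatorname{tr}H\le d$. ∎

### A.3 Proof of Proposition 2

Take $W_0$ and $M_0$ from Lemma 5. Let $L$ be large, and put
$$p=e^{-L},\qquad\omega=(1+dp)^{-1},\qquad x^j=\lceil\beta\rceil e_j.$$
Let $\pi$ give mass $\omega$ to $0$ and mass $\omega p$ to each $x^j$. Put $\Gamma=(3\omega p/16)^{1/2}LM_0$.

Fix $\kappa\ge n^2$. By Lemma 4, it suffices to prove $\kappa_{\rm eff}>n^2-1$ at all global minimizers of $J^\Gamma$ for all sufficiently large $L$. Constants in $O(\cdot)$ do not depend on $L$.

**Step 1: A candidate.** Take $W=\sqrt L\,W_0$, padded with zero columns, and $b=-3L\mathbf 1$. At $x=0$, take $\mu=0$ and $s=\mathbf 1$. Then $\ell_0=dp$.

At $x^j$, take $\mu=\frac34W^Te_j$. Let $s_k=1/L$ if $W_{jk}\ne0$, and $s_k=1$ otherwise. Then $\theta_j=0$ and $v_j=4$, while $\theta_i\le-2L$ and $v_i\le4L$ for $i\neq j$. The reconstruction term is thus $O(1)$, and
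$$\ell_{x^j}=\tfrac98\beta L+\tfrac\beta2n\log L+O(1).$$
The penalty equals $\frac38\beta\omega p\,dL$. Therefore

$$\frac{\min J^\Gamma}{\omega p}\le\frac32\beta dL+\frac\beta2\,3n^2\log L+O(1).\tag{5}$$

**Step 2: A lower bound.** For $0<r\le3\beta/4$, apply Lemma 2 with $h=pr\mathbf 1$ at $0$ and with $h=x^j-re_j$ at $x^j$. The corresponding values of $u_k$ are
$$u_{0k}=pr\|w_k\|^2/\beta,\qquad u_{jk}=(\lceil\beta\rceil-r)W_{jk}^2/\beta.$$
The terms containing $b$ cancel. With $j$ running over $1,\dots,d$, we obtain, uniformly in $r$,

$$\begin{aligned}\frac{J_\pi}{\omega p}\ge{}&drL-\frac{r^2}{2\beta}\big(\operatorname{tr}M+p\mathbf 1^TM\mathbf 1\big)+\frac\beta{2p}\sum_k\log(1+u_{0k})\\&+\frac\beta2\Big(\sum_{j,k}\log(1+u_{jk})+\sigma\Big)-O(1),\end{aligned}\tag{6}$$

where
$$\sigma=\frac1p\sum_kc\big((1+u_{0k})s_k(0)\big)+\sum_{j,k}c\big((1+u_{jk})s_k(x^j)\big)\ge0.$$

**Step 3: Minimizers satisfy $\operatorname{tr}M=O(L)$.** Choose $r=\beta\min\{1/8,\,1/(p\operatorname{tr}M)\}$, and put
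$$\xi=\sum_ku_{0k}=\min\{p\operatorname{tr}M/8,\,1\}.$$
Then $\sum_k\log(1+u_{0k})\ge\log(1+\xi)\ge\xi/2$. Since $\mathbf 1^TM\mathbf 1\le d\operatorname{tr}M$ and $dp\le1$, the term containing $r^2$ in (6) is at least $-\beta\xi/(8p)$. Hence
$$\frac{J_\pi}{\omega p}\ge\frac{\beta\xi}{8p}-O(1).$$
By (5), $\xi=O(pL)$. For large $L$ this gives $\xi<1$ and $\operatorname{tr}M=O(L)$.

**Step 4: Minimizers are sparse.** Now choose $r=3\beta/4$ and write $M=L\tilde M$. By Step 3, $u_{0k}=O(pL)$, so
$$\frac\beta{2p}\sum_k\log(1+u_{0k})=\frac r2\operatorname{tr}M-o(1).$$
Note that $r/2-r^2/(2\beta)=3\beta/32$. The penalty divided by $\omega p$ is $\frac{3\beta}{32}L\operatorname{tr}(M_0^2\tilde M^{-1})$. Moreover,
$$\operatorname{tr}\tilde M+\operatorname{tr}(M_0^2\tilde M^{-1})=8d+\Delta,\qquad\Delta=\operatorname{tr}\big[(\tilde M-M_0)\tilde M^{-1}(\tilde M-M_0)\big].$$
Add the penalty to (6) and compare with (5). The terms $\frac32\beta dL$ cancel, leaving

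$$\frac3{16}L\Delta+\sum_{j,k}\log(1+u_{jk})+\sigma\le3n^2\log L+O(1).\tag{7}$$

Take any sequence of global minimizers with $L\to\infty$, and pass to a subsequence with $W/\sqrt L\to V$. Since $\Delta\ge\|\tilde M-M_0\|_F^2/\operatorname{tr}\tilde M$, inequality (7) gives $VV^T=M_0$.

Each non-zero entry of $V$ contributes $\log L+O(1)$ to (7), so there are at most $3n^2$ of them. Let $n_k$ be their number in column $k$. Lemma 5 yields $\sum_kn_k=3n^2$ and $n_k\le3$.

**Step 5: The effective width.** The non-zero entries of $V$ exhaust the right side of (7) up to $O(1)$. Hence $\sigma=O(1)$, and $u_{jk}=O(1)$ whenever $V_{jk}=0$.

The bound on $\sigma$ keeps $(1+u_{jk})s_k(x^j)$ away from $0$ and $\infty$. It follows that
$$c(s_k(x^j))=\mathbb 1\{V_{jk}\ne0\}\log L+O(1).$$
It also gives $(1+u_{0k})s_k(0)=1+O(\sqrt p)$, and so $c(s_k(0))=O(p)$. Thus $c_k=\omega p\,(n_k\log L+O(1))$ and
$$\kappa_{\rm eff}\to\frac{3n^2}{\max_kn_k}\ge n^2.$$
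Every sequence of minimizers has such a subsequence, which proves the claim. ∎

### A.4 Proof of Proposition 3

Put $S=\lfloor e^{m/60000}\rfloor$, $\lambda=\log S$ and $R=S^{6d}$. Then
$$12\log d\le m/80000\le\lambda\le m/60000.$$
Split the coordinates into $G$ blocks of size $m$. Let $\mathcal U$ be the space of vectors that are constant on each block, let $\Pi$ be the orthogonal projection onto it, and put $d'=d-G$.

Let $\pi$ be uniform on the $d$ points $\mathbf 1+(R-1)e_j$. For $\rho\ge1$, put
$$\Gamma=\sqrt{\beta S}\,\big(I+(\sqrt{1+\rho}-1)\Pi\big),\qquad\text{so that }\Gamma\Gamma^T=\beta S(I+\rho\Pi).$$
Fix $\kappa$ with $d+G\le\kappa\le4d^2$. We show that, for all sufficiently large $\rho$, every global minimizer of $J^\Gamma$ has more than $d+G/2$ units with $\mathbb E_\pi s_k<e^{-m/C}$. Lemmas 4 and 1 then give the proposition.

**Step 1: A candidate and a lower bound.** In this proof we write the decoder matrix as $\sqrt{\beta S}\,W$, and $M=WW^T$ refers to the rescaled matrix. Apply Lemma 2 with $h=x$, so that $u_k(x)=S\sum_jx_jW_{jk}^2$. With $J_0=\mathbb E_\pi\sum_j(x_j-x_j\log x_j+\log x_j!)$, we get

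$$\frac2\beta(J^\Gamma-J_0)\ge\tau+\sum_kf(w_k)+\sigma.\tag{8}$$

Here $\tau=\operatorname{tr}((I+\rho\Pi)M^{-1})$, $\sigma=\sum_k\mathbb E_\pi c((1+u_k)s_k)$, and
$$f(w)=\log(1+S\|w\|^2)+\sum_jg_j(w),$$
$$g_j(w)=\frac1d\log\big(1+(R-1)r_j(w)\big),\qquad r_j(w)=\frac{S\,(e_j^Tw)^2}{1+S\|w\|^2}.$$
Since $0\le r_j\le1$,

$$\max\Big\{0,\;6\lambda+\frac{\log r_j}{d}\Big\}\le g_j\le6\lambda.\tag{9}$$

For the candidate, take as non-zero columns $e_1,\dots,e_d$ and $\sqrt{\rho/m}$ times the indicator of each block. There are $2d$ non-zero entries, and $M=I+\rho\Pi$. Take $b=0$ and $s_k=1/(1+u_k)$. Then $\sigma=0$ and $v_j\le2\beta$.

Let $\mu$ be the shortest vector with $\theta=\log x-v/2$. The two sides of (8) then differ by exactly $\mathbb E_\pi\|\mu\|^2$. This is at most $(6\lambda d+\beta\sqrt d)^2/(\beta S)$, which is at most $1$ for large $d$. Hence every global minimizer satisfies

$$\tau+\sum_kf(w_k)+\sigma\le d+13\lambda d+G(\lambda+\log\rho)+2.\tag{10}$$

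**Step 2: The limit $\rho\to\infty$.** Take any sequence of global minimizers with $\rho\to\infty$, and order the columns by decreasing norm. We have $M\succeq\rho\Pi/\tau$, while the $G$th largest eigenvalue of $M$ is at most $\sum_{k\ge G}\|w_k\|^2$. Therefore $\|w_k\|^2\ge\rho/(\kappa\tau)$ for $k\le G$.

By (10), $\tau-G\log(\kappa\tau)$ is bounded above, so $\tau$ is bounded. Using (10) again, we may pass to a subsequence along which

- $w_k/\sqrt\rho\to a_k$ for $k\le G$,
- the remaining columns converge to a matrix $W'$,
- $\sigma$ converges to some $\bar\sigma$.

Since $\sum_{k\le G}a_ka_k^T$ dominates a positive multiple of $\Pi$, the $a_k$ form a basis of $\mathcal U$.

For a subspace $Y$, the compression of $M^{-1}$ to $Y$ dominates the inverse of the compression of $M$. Taking $Y=\mathcal U$ gives
$$\liminf\rho\operatorname{tr}(\Pi M^{-1})\ge\operatorname{tr}\big[(a_k^Ta_l)_{k,l}^{-1}\big]\ge\sum_{k\le G}\|a_k\|^{-2},$$
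where the middle term is the trace of the inverse Gram matrix. Next take $Y=\operatorname{span}(w_1,\dots,w_G)^\perp$, which converges to $\mathcal U^\perp$. This shows that the compression $Z$ of $W'W'^T$ to $\mathcal U^\perp$ is invertible, with $\liminf\operatorname{tr}M^{-1}\ge\operatorname{tr}Z^{-1}$.

Each unit vector in $\mathcal U$ has squared entries at least $1/d$ throughout some block. By (9), for $k\le G$,
$$\liminf\,(f(w_k)-\log\rho)\ge\lambda+\log\|a_k\|^2+m\Big(6\lambda-\frac{\log d}d\Big).$$
Insert these bounds into (10) and use $1/t+\log t\ge1$. With $w'_k$ denoting the columns of $W'$, we obtain

$$\operatorname{tr}Z^{-1}+\sum_kf(w'_k)+\bar\sigma\le d'+7\lambda d+\log d+2.\tag{11}$$

**Step 3: The remaining columns are sparse.** Form $V$ from $W'$ by setting to zero all entries whose square is below $S^{-1/2}$. Then $\|W'-V\|_F^2\le4d^3/\sqrt S<d^{-2}$. By (11), $\operatorname{tr}Z^{-1}\le8\lambda d\le d^2$, so $\|W'^Ty\|\ge\|y\|/d$ on $\mathcal U^\perp$. Hence $\operatorname{rank}V\ge d'$.

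Choose $d'$ non-zero columns of $V$, and in each an entry of largest absolute value. At these entries $r_j(w'_k)\ge1/(d+1)$. By (9), their terms $g_j(w'_k)$ sum to at least $6\lambda d'-\log(d+1)$. Then (11) gives
$$\sum_k\log(1+S\|w_k'\|^2)\le d'+\lambda d+6\lambda G+2\log(d+1)+2\le2\lambda d.$$
Consequently, every other non-zero entry of $V$ has $r_j(w'_k)\ge e^{-2\lambda d}$ and $g_j(w'_k)\ge4\lambda$.

By Hadamard's inequality,
$$\sum_k\log(1+S\|w'_k\|^2)\ge\log\det(I+SW'^TW')\ge\log\det(I+SZ)\ge\lambda d'+\log\det Z.$$
Let $V$ have $d'+E$ non-zero entries, and let $z_1,\dots,z_{d'}$ be the eigenvalues of $Z$. Substituting in (11) yields

$$\sum_ic(1/z_i)+4\lambda E+\bar\sigma\le7\lambda G+2\log(d+1)+2\le8\lambda G.\tag{12}$$

In particular, $E\le2G$.

**Step 4: $V$ has more than $d-G/2$ non-zero columns.** Call a column of $V$ *single* if it has one non-zero entry, and *multiple* if it has more. There are at most $2G$ multiple columns, with at most $4G$ non-zero entries in total.

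Let $I_0$ be the set of rows that meet no single column. From $d'\le\operatorname{rank}V\le d-|I_0|+2G$ we get $|I_0|\le3G$.

The rows outside $I_0$ that meet no multiple column have disjoint supports. Let $I_1$ consist of those with norm at most $4$, and $I_2$ of the others. Vectors $y$ supported on $I_2$ satisfy $\|W'^Ty\|\ge3\|y\|$. Thus $Z$ has at least $|I_2|-G$ eigenvalues that are at least $9$. As $c(1/9)>1$, inequality (12) gives $|I_2|\le G+8\lambda G$. So at most $8G+8\lambda G\le16\lambda G$ rows lie outside $I_1$.

Call a block *good* if it has at least $m/2$ rows in $I_1$ and at most $24$ rows in $I_0$. At most $32\lambda G/m+G/8\le G/4$ blocks are not good.

Suppose now that $V$ has at most $d-G/2$ non-zero columns. Then $\ker V^T$ has dimension at least $G/2$, and its vectors are supported on $I_0$. Those $\alpha\in\ker V^T$ that sum to zero on each block that is not good form a space of dimension at least $G/4$.

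For such an $\alpha$, define $\bar\alpha$ by spreading the sum of $\alpha$ on each good block evenly over that block's rows in $I_1$. By the Cauchy–Schwarz inequality, $\|\bar\alpha\|^2\le48\|\alpha\|^2/m$. The vector $y=\alpha-\bar\alpha$ depends linearly on $\alpha$, lies in $\mathcal U^\perp$, and has $\|y\|\ge\|\alpha\|$. Moreover,
$$\|W'^Ty\|\le\|V^T\bar\alpha\|+\frac{\|y\|}d\le4\|\bar\alpha\|+\frac{\|y\|}d\le\frac{29\|y\|}{\sqrt m}.$$
So $Z$ has at least $G/4$ eigenvalues that are at most $841/m$. Since $c(t)\ge t/2$ for $t\ge6$,
$$\sum_ic(1/z_i)\ge\frac{Gm}{6728}>8\lambda G.$$
This contradicts (12).

**Step 5: The activities.** Consider the first $G$ units together with those of the non-zero columns of $V$. By Step 4, there are more than $d+G/2$ of them. Along the subsequence, each eventually satisfies $1+u_k(x)\ge\sqrt S$ for all $x\in\operatorname{supp}\pi$. From $c(t)\ge t/2-1$ and (12),
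$$\limsup\mathbb E_\pi s_k\le\frac{16\lambda G+2}{\sqrt S}\le\frac d{\sqrt S}<S^{-1/4}<e^{-m/C}.$$
Every sequence of minimizers has such a subsequence, which proves the claim. ∎

### A.5 Proof of Corollary 1

Fix one of the data sets and a width $\kappa$. Shift the bias by $-\log\nu$ and adjust the additive constant. The Binomial loss $J_\nu$ then arises from the Poisson loss $J$ by replacing $e^\vartheta$ with $\nu\log(1+e^\vartheta/\nu)$. This expression increases to $e^\vartheta$. Hence $J_\nu\uparrow J$, locally uniformly by Dini's theorem.

Let $\nu_1$ exceed all counts. For $1\le x_j<\nu_1$ we have $\nu_1\log(1+e^\vartheta/\nu_1)-x_j\vartheta\ge|\vartheta|-O(1)$, and for $x_j=0$ the left side is positive. The proof of Lemma 3 therefore shows that $\{J_{\nu_1}\le\min J\}$ is compact. This set contains the global minimizers of $J_\nu$ for all $\nu\ge\nu_1$. So they accumulate only at global minimizers of $J$.

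The conclusions of Propositions 2 and 3 are open conditions. For large $\nu$ they thus hold at all admissible $\kappa\le2dN_*$. Proposition 1(a) extends them to larger $\kappa$, as in Lemma 4.

Finally, dividing the Binomial loss by $\nu$ gives, up to a constant, the Bernoulli loss with data $x/\nu$ and KL weight $\beta/\nu$. ∎
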